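# Subsampling scaling with fixed electrodes: a criterion, a universal bound and exact window exponents for critical branching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Avalanches are recorded on a fixed set of units, whereas the theory of subsampling scaling assumes that every event is detected independently. We remove this assumption for critical branching dynamics on finite, strongly connected networks. The model has one offspring law for all units (with a finite third moment or a regular heavy tail), no saturation, separated time scales, and seeds drawn from the stationary distribution.

For any such network and any sampled set, we give a necessary and sufficient condition for p-scaling to recover the tail of the size distribution at large observed sizes. The condition involves only a single random walk. We then prove that no network and no sampled set can make the observed tail decay faster than the true one, up to a constant that depends only on the offspring law.

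Lastly, for a small window of any shape on a lattice below the critical dimension, we derive the exact asymptotics of the logarithmically binned distribution at intermediate sizes. A true exponent $3/2$ is observed as $4/3$, $1$ and $(5-\sqrt{17})/2$ in one, two and three dimensions. These distributions collapse under p-scaling although their exponent is wrong. The true exponent can be recovered from the observed one and the dimension.

## 1 Introduction

The size distribution of neuronal avalanches is a main piece of evidence for criticality in neural networks [2]. It is measured on a small set of neurons, and this set stays the same throughout a recording. To interpret such data, one needs to know when the measured distribution represents the whole network, and what it looks like when it does not.

Levina and Priesemann [1], building on Stumpf, Wiuf and May [3], treated the case in which each event is detected independently with probability $p$. For critical systems they obtained *p-scaling*, $P(s)\approx pP_{\rm sub}(ps)$. They also proposed to discard some of the recorded units, check that the resulting distributions collapse, and then extrapolate to the full system. For locally connected networks they recommended random electrode positions, and they left windowed and other correlated sampling as open problems.

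Simulations and scaling arguments show that the choice of sampled units can alter both the shape and the exponent of the distribution [4–7]. A later review still lists the exact effect of the sampling strategy as undetermined [8].

Exact results exist for particular geometries. For critical branching random walk on $\mathbb Z^d$ started at a given site, the number of visits to a point or a ball is well understood [9–12]. In the continuum Brownian force model, the avalanche size on a hyperplane has exponent $4/3$, and a scaling formula has been proposed for other subspaces [13]. The probability that the local time of super-Brownian motion is small but positive is governed, in dimensions two and three, by irrational exponents [14–16]. See [17] for local times under stable branching. None of these works treats arbitrary networks and sampled sets.

Here we develop a theory of fixed sampling for the critical branching model of Sec. 2.1. We characterize when p-scaling is correct at large observed sizes (Theorem 1), and deduce how far down random electrode placement works on low-dimensional lattices. We prove that subsampling cannot steepen the tail by more than a constant factor (Theorem 2). Finally, we solve the window problem on lattices below the critical dimension, in the range of sizes between the window scale and the system scale (Theorem 3).

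## 2 Results

### 2.1 Fixed subsampling of a branching network

A *network* is an irreducible stochastic matrix $K$ on $M$ units. It may be directed, weighted and inhomogeneous. Let $\pi$ be its stationary distribution.

An avalanche starts with one spike at a unit drawn from $\pi$. A spike at $x$ produces a random number of new spikes, each placed independently according to $K(x,\cdot)$. Different spikes reproduce independently, so units do not saturate.

The offspring number has mean one. Its generating function $F$ is fixed throughout and satisfies

$$1-F'(1-v)=q\,b\,v^{q-1}\big(1+O(v^\eta)\big)\qquad(v\downarrow0),\tag{1}$$

where $1<q\le2$, $b>0$ and $0<\eta\le q-1$. Every law with positive variance and finite third moment satisfies (1) with $q=2$ and $b$ equal to half the variance. This includes Poisson and binomial offspring. Values $q<2$ describe heavy tails.

Let $X$ be the total number of spikes. Its law does not depend on the network, and

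$$\mathbb P(X>n)\sim\frac{(bn)^{-1/q}}{\Gamma(1-1/q)}.\tag{2}$$

We write

$$\tau=1+\frac1q,\qquad D=\frac{2}{2-\tau}.$$

Thus $\tau$ is the true size exponent. An avalanche of size $n$ typically lasts $n^{2-\tau}$ generations, and on a lattice it has radius of order $n^{1/D}$. For $q=2$ we have $\tau=3/2$ and $D=4$.

A nonempty set $S$ of $N$ units is recorded. Let $X_{\rm sub}$ be the number of spikes in $S$, let $P_{\rm sub}$ be its distribution, and put $p=\pi(S)$. If $K$ is doubly stochastic, then seeds are uniform and $p=N/M$. As in [1], time scales are separated, so each avalanche yields one value of $X_{\rm sub}$, possibly zero.

A *lattice network* is the torus $(\mathbb Z/L\mathbb Z)^d$ with a fixed step distribution that is symmetric, has finite range, generates $\mathbb Z^d$, and has covariance $2\kappa I$.

### 2.2 When p-scaling is correct

Fix a true size $n$, and let $T=n^{2-\tau}$ be the corresponding duration. Smoothing the electrode density over $T$ generations gives

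$$g(x)=\frac1p\sum_{j\ge0}\frac{1}{1+T}\Big(\frac{T}{1+T}\Big)^jK^j(x,S).$$

This function has $\pi$-average one.

Let $Y$ be the *ancestral walk* of a recorded spike. It starts from $\pi(\,\cdot\mid S)$ and jumps at rate $T$ according to $K^*(x,x')=\pi(x')K(x',x)/\pi(x)$. Let $\zeta$ be an independent exponential time with mean one. Norms are taken with respect to $\pi$.

**Theorem 1.** *In the model of Sec. 2.1, let the network, the set $S$ and the size $n$ vary along any sequence with $pn\to\infty$. The following are equivalent.*

*(a) For every $z>0$, $\ \mathbb P(X_{\rm sub}>zpn)\sim\mathbb P(X>zn)$.*

*(b) For every $\delta>0$, $\ \mathbb P(|X_{\rm sub}/p-X|>\delta n)=o\big(\mathbb P(X>n)\big)$.*

*(c) $\displaystyle\int_0^\zeta\big|g(Y_t)^{q-1}-1\big|\,dt\to0$ in probability.*

*Moreover, $\|g-1\|_q\to0$ is sufficient for these statements, and $\|g-1\|_1\to0$ is necessary.*

When (a) holds, we say that *p-scaling is correct at size $n$*. By (b), the distribution is recovered only if the sizes of individual large avalanches are recovered, so errors of opposite sign cannot cancel. Condition (c) contains no branching. It asks that the smoothed electrode density look flat along the ancestry of a typical recorded spike. The proof is in Sec. 5.1.

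### 2.3 Placing the electrodes

Let $\mathrm{gap}$ denote one minus the second largest eigenvalue of $(K+K^*)/2$.

**Corollary 1.** *If $\mathrm{gap}\cdot(pn)^{2-\tau}\to\infty$, then p-scaling is correct at size $n$ for every choice of $S$.*

If the gap is bounded below, even an adversarial placement works at all large observed sizes. On lattices the answer is different.

**Corollary 2.** *Consider lattice networks of dimension $d<D$.*

*(i) If $pn\to\infty$ and p-scaling is correct at size $n$ for some placement, then $pn^{d/D}\to\infty$.*

*(ii) Choose $S$ once, including each unit independently with probability $p_0$. If $p_0M\to\infty$ and $p_0n^{d/D}\to\infty$, then the ratio of the two sides of (a), computed for the realized set $S$, tends to one in probability.*

Random placement of many electrodes therefore attains the best possible threshold, which supports the recommendation of [1]. In terms of the observed size $s=pn$, the threshold is

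$$s_*=p^{\,1-D/d}.$$

For $\tau=3/2$ in the plane, $s_*=1/p$. The deviations at small sizes, called "hairs" in [1], thus extend over a diverging range as $p\to0$, whatever the placement. Both corollaries are proved in Sec. 5.2.

### 2.4 Subsampling cannot steepen the tail

When p-scaling fails, it can fail in only one direction.

**Theorem 2.** *In the model of Sec. 2.1 there is a constant $c>0$, depending only on the offspring law, such that for every network, every nonempty $S$, and all $s\ge1$ and $k\ge1$,*

$$\mathbb P(X_{\rm sub}\ge ks\mid X_{\rm sub}\ge s)\ \ge\ c\,k^{1-\tau}.$$

The bound is not asymptotic, and it holds in every range of sizes. A survival function that decays like $s^{1-\tau'}$ with $\tau'>\tau$ can therefore persist only over a bounded number of decades. That number does not depend on the network or the electrodes.

The assumption on the seed matters. For avalanches started at the electrode itself, steeper tails do occur [10, 13]. The proof is in Sec. 5.3.

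### 2.5 Windowed subsampling

On a lattice network, a *window of radius $\ell\ge1$* is any nonempty set $S\subset\{|x|\le\ell\}$. For $d<D$, let $\theta$ be the positive root of

$$\theta(\theta+2-d)=D(D-d),$$

and define

$$\theta_*=\min(\theta,d),\qquad \tau_w=2-\frac{\theta_*+2-d}{D-d}.\tag{3}$$

**Theorem 3.** *Consider the model of Sec. 2.1 on lattice networks of dimension $d<D$. There is a constant $C_w\in(0,\infty)$, depending only on $d,q,b,\kappa$, with the following property. Let the torus, the window and $s$ vary along any sequence with*

$$\ell^{D-d}\ll s/N\ll L^{D-d}.$$

*If $\theta\ne d$, then for every fixed $k>1$,*

$$\mathbb P(s<X_{\rm sub}\le ks)\ \sim\ C_w\,L^{-\theta_*}N^{\tau_w-1}\int_s^{ks}z^{-\tau_w}\,dz.\tag{4}$$

*If $\theta=d$, the same holds with an extra factor $\ln(NL^{D-d}/s)$ on the right. For $d=q=2$, we have $C_w=4\pi\kappa/b$.*

The proof is in Sec. 5.4. The shape of the window does not enter (4). For example, Poisson offspring with nearest-neighbor steps in the plane give the logarithmically binned law

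$$P_{\rm sub}(s)\simeq\frac{2\pi}{Ms}.$$

Projection extends the theorem to sets that span the torus in some directions. Then $d$ is the number of remaining directions and $N$ is the size of the cross-section. In a three-dimensional network with $\tau=3/2$, the three basic geometries give:

| Sampled set | $d$ | Observed exponent $\tau_w$ |
|---|---|---|
| thin slab | 1 | $4/3$ |
| thin column | 2 | $1$ |
| compact window | 3 | $(5-\sqrt{17})/2\approx0.438$ |

A regular array whose spacing $h$ divides $L$ projects to a single unit on the torus of side $h$. It therefore shows the exponent $\tau_w$ for $1\ll s\ll h^{D-d}=s_*$. For such arrays the hairs form a power law of their own.

Formula (3) has two regimes. If $d\le D^2/(D+2)$, then $\tau_w=2-2/(D-d)$, which is the generalized Narayan–Fisher value proposed in [13]. If $d>D^2/(D+2)$, that value is wrong. In this regime the distribution is dominated by seeds at distance of order $L$, whose avalanches only graze the window. For $d=3$ and $q=2$, the resulting exponent matches the small-value exponent that Mytnik and Perkins found for super-Brownian local time [15].

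### 2.6 A collapse onto the wrong distribution

Suppose $\theta\neq d$. In the range of Theorem 3, and in the binned sense of (4),

$$N P_{\rm sub}(Ns)\simeq C_wL^{-\theta_*}s^{-\tau_w}.$$

The right side does not depend on $N$. All subsets of a window thus collapse under p-scaling. Substituting $\nu=D/d$ and using (3) also gives

$$NM^{\tau\nu-1}P_{\rm sub}(sNM^{\nu-1})\simeq C_ws^{-\tau_w},$$

which has the form of the combined subsampling-finite-size scaling of [1].

Nevertheless $\tau_w<\tau$ in every case. A recording can pass both collapse tests over arbitrarily many decades while the extrapolated exponent is wrong.

If the dimension is known, the bias can be removed. With $\omega=2-\tau_w$, solving (3) gives

$$D=d+\frac2\omega\quad(\theta\ge d),\qquad\qquad D=d+\frac{d-(d-2)\omega}{\omega^2-1}\quad(\theta<d).$$

Both expressions decrease strictly on the relevant ranges of $\omega$, and they agree at $\theta=d$. Hence $\tau_w$ and $d$ determine $\tau$. For $d\le2$ the first case always applies, and the correction is

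$$\frac1{2-\tau}=\frac1{2-\tau_w}+\frac d2 .$$

## 3 Discussion

For critical branching networks, the validity of p-scaling is a mixing property of the electrode positions. A collapse under further subsampling does not test this property. Subsets of a small window agree with each other even when none of them represents the network.

Theorem 2 also restricts the interpretation of steep distributions. Within this model, with $\tau=3/2$, an extended tail with an exponent near $2$ cannot be attributed to the positions of the electrodes. It requires another cause, such as temporal binning, a different drive or different dynamics.

The results have three limitations. First, spikes reproduce independently. Saturation and refractoriness, which produce the finite-size cutoff in the simulations of [1], are excluded, as are sandpile models. Second, avalanches are assumed to be correctly separated in time. Third, Theorem 3 concerns logarithmic bins rather than individual probabilities, and it gives no rate of convergence. We do not know whether an analogue of Theorem 2 holds for interacting spikes.

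## 4 Methods

### 4.1 Analytical derivations

The proofs are given in the Supplementary Information. We write $\langle\cdot\rangle$ for the $\pi$-average, $a\ll a'$ for $a/a'\to0$, and "eventually" for all sufficiently late terms of a sequence. Constants $C,c$ may change from line to line.

### 4.2 Branching model

Define

$$u_\lambda(x)=\mathbb E_x\big[1-e^{-\lambda X_{\rm sub}}\big],\qquad \Phi_{\rm sub}(\lambda)=\langle u_\lambda\rangle,\qquad \Phi(\lambda)=\mathbb E\big[1-e^{-\lambda X}\big],$$

where $x$ is the position of the seed. For $\lambda>0$, the function $u=u_\lambda$ is positive, and it is smooth, increasing and concave in $\lambda$. Also $u_\lambda\le\Phi(\lambda)\to0$ as $\lambda\to0$.

Let $\phi(v)=1-F(1-v)$. By (1), $\phi$ has an inverse near zero of the form $\phi^{-1}(u)=u+\psi(u)$, where

$$\psi(u)=bu^q\big(1+O(u^\eta)\big),\qquad\psi'(u)=qbu^{q-1}\big(1+O(u^\eta)\big).$$

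Conditioning on the first generation gives $1-u=e^{-\lambda1_S}F(1-Ku)$. Equivalently, $Ku=\phi^{-1}(u-\iota)$ with $\iota=(e^{\lambda}-1)(1-u)1_S$. Subtracting this from $\phi^{-1}(u)$ and using the mean value theorem, we obtain for small $\lambda$

$$(I-K)u+\psi(u)=\lambda\,\alpha\,1_S .\tag{5}$$

Here $\alpha=\alpha_\lambda(x)\to1$ as $\lambda\to0$, *uniformly over networks, sets $S$ and units $x$*.

Taking $S$ to be the whole network gives $\Phi(\lambda)\sim(\lambda/b)^{1/q}$. Karamata's Tauberian theorem [18, XIII.5] then gives (2).

We also use that, for every function $z$ on the network and every nondecreasing $\chi$,

$$\langle\chi(z)\,(I-K)z\rangle\ge0.\tag{6}$$

To see this, let $G$ be a convex primitive of $\chi$, and average the inequality $G(z(x'))-G(z(x))\ge\chi(z(x))(z(x')-z(x))$ against $\pi(x)K(x,x')$. The left side averages to zero. This is a discrete form of the test-function argument of Brezis and Strauss [19].

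### 4.3 Standard estimates

We use the following known facts. In (E2) and (E3), $K$ is the lattice walk on $\mathbb Z^d$. Both follow from the Green function and difference estimates in [21, Chs. 4 and 6].

**(E1)** For independent centered variables and $1\le q\le2$, we have $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$ [20].

**(E2)** If $|z|\le m$ and $|(I-K)z|\le m/\rho^2$ on a ball of large radius $\rho$, then $z$ is $Cm/\rho$-Lipschitz on the concentric ball of radius $\rho/2$.

**(E3)** The Green function $G_r$ of the walk killed on leaving $\{|x|<r\}$ satisfies

$$G_r(x,x')\le\begin{cases}Cr,&d=1,\\ C\ln\dfrac{4r}{1+|x-x'|},&d=2,\\ C(1+|x-x'|)^{2-d},&d\ge3.\end{cases}$$

**(E4)** If $Z$ and $\Delta Z$ are locally integrable on $\mathbb R^d$, then $\Delta|Z|\ge\operatorname{sgn}(Z)\Delta Z$ in the sense of distributions [22].

## 5 Supplementary Information

Secs. 5.1–5.3 work with (5) on an arbitrary network. Sec. 5.4 treats lattices and draws on three earlier ideas:

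- the barrier of Keller and Osserman [23];
- the point-source solution of $\Delta U=U^q$, studied by Véron [24];
- the linearization around the singular solution, which yields $\theta$ for $q=2$ in [14, 15].

The additional work there is to control the lattice equation across all scales between the window and the torus, with sharp constants, and to sum over seeds.

### 5.1 The criterion for p-scaling

We prove Theorem 1.

#### 5.1.1 Rescaling

Put

$$t_0=b^{-1/(q-1)},\quad\lambda=\frac{t_0}{pn},\quad\bar u=(\lambda p/b)^{1/q},\quad\mathcal L=T(I-K),\quad f=\frac{1_S}p .$$

Then $\lambda\to0$, $Tb\bar u^{q-1}=1$ and $T\lambda p=\bar u$. With $V=T\psi(u)/u>0$, equation (5) becomes $(\mathcal L+V)(u/\bar u)=\alpha f$.

Let $y=(\mathcal L+V)^{-1}f$. The inverse preserves positivity, so $y=(1+o(1))u/\bar u$ uniformly. Hence

$$V=(1+o(1))\,y^{q-1}\ \text{ uniformly},\qquad\langle Vy\rangle=\langle f\rangle=1.\tag{7}$$

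In particular $\langle y^q\rangle\to1$, and Jensen's inequality gives $\limsup\langle y\rangle\le1$. We also have $\Phi_{\rm sub}(\lambda)\sim\bar u\langle y\rangle$ and $\Phi(\lambda p)\sim\bar u$. We show that each of (a), (b), (c) is equivalent to

$$\langle y\rangle\to1.\tag{$*$}$$

The walk $Y$ has generator $-\mathcal L^*$ and initial law $f\pi$. The Feynman–Kac formula gives, for every function $\varphi$,

$$\langle y\varphi\rangle=\mathbb E\int_0^\infty e^{-\int_0^tV(Y_{t'})dt'}\varphi(Y_t)\,dt .\tag{8}$$

Similarly, $g=\mathcal Rf$ for the stochastic matrix $\mathcal R=(\mathcal L+1)^{-1}$, and

$$\langle g\varphi\rangle=\mathbb E\,\varphi(Y_\zeta)=\mathbb E\int_0^\zeta\varphi(Y_t)\,dt.\tag{9}$$

#### 5.1.2 Distributions and individual avalanches

*(a) implies $(*)$.* We have

$$\Phi_{\rm sub}(\lambda)=t_0\int_0^\infty e^{-t_0z}\,\mathbb P(X_{\rm sub}>zpn)\,dz.$$

By (a), (2) and Fatou's lemma, $\liminf\Phi_{\rm sub}(\lambda)/\bar u\ge1$.

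*$(*)$ implies (b).* Given the family tree, the position of each spike has law $\pi$. Therefore $\mathbb E[X_{\rm sub}\mid X]=pX$. With $Z=\lambda(X_{\rm sub}-pX)$, it follows that

$$\mathbb E\big[e^{-\lambda pX}(e^{-Z}-1+Z)\big]=\Phi(\lambda p)-\Phi_{\rm sub}(\lambda)=o(n^{-1/q}).$$

The integrand is nonnegative. For fixed $k$ and $\delta$, it is bounded below by a positive constant on the event $\{X\le kn,\ |X_{\rm sub}/p-X|>\delta n\}$. This event thus has probability $o(n^{-1/q})$. Since $\mathbb P(X>kn)/\mathbb P(X>n)\to k^{-1/q}$ and $k$ is arbitrary, (b) follows.

*(b) implies (a).* Up to an error $o(n^{-1/q})$, the probability $\mathbb P(X_{\rm sub}>zpn)$ lies between $\mathbb P(X>(z+\delta)n)$ and $\mathbb P(X>(z-\delta)n)$. Use (2) and let $\delta\to0$.

#### 5.1.3 Necessity of the random-walk condition

Assume $(*)$. Then $\langle y^q-1-q(y-1)\rangle\to0$. The integrand is nonnegative, and it is at least $c_\delta(1+y^q)$ where $|y-1|>\delta$. By (7), the function $\xi=(V-1)y$ therefore satisfies $\|\xi\|_1\to0$.

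Let $A_t=\int_0^t|V(Y_{t'})-1|\,dt'$. Since $\int_0^tV(Y_{t'})dt'\le t+A_t$, equation (8) with $\varphi=|V-1|$ gives

$$\|\xi\|_1\ge e^{-t}\,\mathbb E\big[1-e^{-A_t}\big]\qquad\text{for every }t.$$

Thus $A_\zeta\to0$ in probability. It remains to replace $V$ by $g^{q-1}$ along the path. For this we use a maximal inequality of Hopf's type.

Note that $g-y=\mathcal R\xi$. Fix $\delta>0$ and let $B=\{|g-y|>\delta g\}$. Let $h(x)$ be the probability that $Y$, started at $x$, visits $B$ before time $\zeta$. The function $\mu=(\mathcal L^*+1)h$ vanishes off $B$. It is nonnegative on $B$, where $h$ takes its maximal value one. Hence

$$\mathbb P(Y\text{ visits }B\text{ before }\zeta)=\langle fh\rangle=\langle g\mu\rangle\le\frac{\langle(\mathcal R|\xi|)\mu\rangle}{\delta}=\frac{\langle|\xi|h\rangle}{\delta}\le\frac{\|\xi\|_1}{\delta}\to0 .$$

By (7), $\sup_{t\le\zeta}|g(Y_t)^{q-1}/V(Y_t)-1|\to0$ in probability. Together with $A_\zeta\to0$, this proves (c).

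#### 5.1.4 Sufficiency of the random-walk condition

Assume (c). By (9), for every $\delta>0$,

$$\langle g\,1_{\{|g-1|>\delta\}}\rangle\le\mathbb E\min\Big(\zeta,\ C_\delta\int_0^\zeta|g(Y_t)^{q-1}-1|\,dt\Big)\to0 .$$

Since $\langle g\rangle=1$, we obtain

$$\|g-1\|_1=2\langle(g-1)_+\rangle\to0.\tag{10}$$

Eventually $V<1$ implies $y\le2$. Therefore $y=g+\mathcal R[(1-V)y]\le g+2$, and $V\le C(g^{q-1}-1)$ on $\{g>2\}$.

By (8), $\langle Vy1_{\{g>2\}}\rangle$ is the probability that $Y$, killed at rate $V$, dies in $\{g>2\}$. The mean lifetime of this killed walk is $\langle y\rangle\le2$. So for every $t$,

$$\langle Vy1_{\{g>2\}}\rangle\le\frac2t+\mathbb E\min\Big(1,\ C\int_0^t|g(Y_{t'})^{q-1}-1|\,dt'\Big).$$

The last term tends to zero by (c), because $\zeta$ is independent of $Y$ and exceeds $t$ with probability $e^{-t}$. As $t$ is arbitrary, $\langle Vy1_{\{g>2\}}\rangle\to0$.

Now $\mathcal L(g-y)=Vy-g$. Applying (6) with $\chi=1_{(0,\infty)}$ gives $\langle1_{\{y<g\}}(Vy-g)\rangle\ge0$. Hence

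$$\begin{aligned}\langle1_{\{y<g\}}(g-Vy)_+\rangle&\le\langle1_{\{y<g\}}(Vy-g)_+\rangle\\&\le\langle Vy1_{\{g>2\}}\rangle+\langle1_{\{g\le2\}}(g^q-g)_+\rangle+o(1)\to0,\end{aligned}$$

where we used (7) and (10).

On the set $\{y<1-\delta,\ g>1-\delta/2\}$ we eventually have $g-Vy\ge\delta/2$. With (10), this gives $\pi(y<1-\delta)\to0$ for every $\delta>0$. So $\liminf\langle y\rangle\ge1$, and $(*)$ holds.

The necessary condition in Theorem 1 is (10). For the sufficient condition, (9) shows that the integral in (c) has mean $\|g^q-g\|_1$. This tends to zero if $\|g-1\|_q\to0$. ∎

### 5.2 Well-connected networks and random placement

**Proof of Corollary 1.** Since $\mathrm{gap}\le2$, the hypothesis implies $pn\to\infty$. The operator $z\mapsto e^{-t(I-K)}z-\langle z\rangle$ has norm at most $2$ on $L^1$ and at most $e^{-t\,\mathrm{gap}}$ on $L^2$. By Riesz–Thorin interpolation, its norm on $L^q$ is at most $2e^{-2(2-\tau)t\,\mathrm{gap}}$.

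We have $g=\int_0^\infty e^{-t}e^{-tT(I-K)}f\,dt$ and $\|f\|_q=p^{-(2-\tau)}$. Therefore

$$\|g-1\|_q\le\frac{1}{(2-\tau)\,\mathrm{gap}\,(pn)^{2-\tau}}\to0.\qquad∎$$

**Proof of Corollary 2.** Note that $n^{d/D}=T^{d/2}$ and $T\to\infty$.

(i) Suppose that $pT^{d/2}$ is bounded along a subsequence. Statement (a) is unchanged when $n$ is multiplied by a constant. We may therefore assume that $pT^{d/2}$ is below any prescribed positive constant.

By Chebyshev's inequality, $Y_\zeta$ lies within distance $(8\kappa dT)^{1/2}$ of $S$ with probability at least $3/4$. This neighborhood of $S$ has $\pi$-measure at most $CpT^{d/2}\le1/4$. Since $Y_\zeta$ has law $g\pi$, this contradicts $\|g-1\|_1\to0$.

(ii) The Fourier series of the continuous-time transition kernel on the torus shows that its entries at time $t$ are at most $C(t^{-d/2}+M^{-1})$. By Minkowski's inequality,

$$\Big(\sum_{x'}\mathcal R(x,x')^q\Big)^{1/q}\le C\int_0^\infty e^{-t}\big((tT)^{-d/2}+M^{-1}\big)^{1-1/q}dt\le C\min(T^{d/2},M)^{-(1-1/q)} .$$

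The integral converges because $\frac d2(1-\frac1q)=d/D<1$.

The variables $1_S(x')/p_0-1$ are independent and centered, with $q$th absolute moment at most $2p_0^{1-q}$. By (E1),

$$\mathbb E\|\mathcal R1_S/p_0-1\|_q^q\le C\big(p_0\min(T^{d/2},M)\big)^{1-q}\to0.$$

Also $\pi(S)/p_0\to1$ in probability, because $p_0M\to\infty$. Thus $\|g-1\|_q\to0$ in probability. Apply Theorem 1 along subsequences on which both convergences hold almost surely. ∎

### 5.3 The bound on the observed tail

We prove Theorem 2. All constants in this section depend only on $F$.

Choose $\lambda_0\le1$ so that, for $\lambda\le\lambda_0$, equation (5) holds with $1/2\le\alpha\le2$ and $bu^q/2\le\psi(u)\le2bu^q$. For $0<\mu\le\lambda\le\lambda_0$, put

$$u=u_\lambda,\qquad v=u_\mu,\qquad\Lambda=4\lambda/\mu,\qquad z=\Lambda v-u .$$

Concavity in the parameter gives $u\le(\lambda/\mu)v$, so $\frac34\Lambda v\le z\le\Lambda v$.

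The factor $\Lambda$ is chosen so that the source term in the equation for $z$ is nonnegative. Dropping it leaves an inequality in which $S$ no longer appears:

$$(I-K)z\ge\psi(u)-\Lambda\psi(v).$$

By (6) with $\chi(z)=-z^{1-q}$, we have $\langle z^{1-q}(I-K)z\rangle\le0$. Therefore $\langle\psi(u)z^{1-q}\rangle\le\Lambda\langle\psi(v)z^{1-q}\rangle$, which yields

$$\langle u^qv^{1-q}\rangle\le C\Lambda\langle v\rangle .$$

Hölder's inequality now gives

$$\Phi_{\rm sub}(\lambda)\le\langle u^qv^{1-q}\rangle^{1/q}\langle v\rangle^{1-1/q}\le C(\lambda/\mu)^{1/q}\,\Phi_{\rm sub}(\mu).\tag{11}$$

To pass to tails, let $m(s)=\mathbb E\min(X_{\rm sub},s)$. The quantities $\Phi_{\rm sub}(\lambda_0/s)$ and $m(s)/s$ agree up to constant factors. So (11) implies

$$m(ks)\ge c\,k^{1-1/q}m(s)\qquad(s,k\ge1).\tag{12}$$

Choose $k_0$ with $ck_0^{1-1/q}\ge2$. Then

$$s\,\mathbb P(X_{\rm sub}\ge s)\le m(s)\le m(k_0s)-m(s)\le k_0s\,\mathbb P(X_{\rm sub}\ge s).$$

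Inserting these bounds in (12) gives $\mathbb P(X_{\rm sub}\ge ks)\ge(c/k_0)k^{-1/q}\,\mathbb P(X_{\rm sub}\ge s)$. ∎

### 5.4 The window distribution

We prove Theorem 3.

#### 5.4.1 Normalization and comparison principle

Put

$$a=\frac2{q-1}=D-2,\qquad Q(\gamma)=\gamma(\gamma+2-d),\qquad A=Q(a)^{1/(q-1)} .$$

Then $Q(a)=a(D-d)>0$, $Q(\theta)=qQ(a)$ and $\theta>a$.

Let $c_0=(b/\kappa)^{1/(q-1)}$, $v=c_0u_\lambda$ and $\Delta_K=(K-I)/\kappa$. Define the length $r$ by

$$r^{d-D}=c_0\lambda N/\kappa .$$

We work along any sequence with $\ell\ll r\ll L$. This forces $\lambda\to0$ and $\max v\to0$. Equation (5) becomes

$$\Delta_Kv=H(v)-r^{d-D}\alpha\,\frac{1_S}{N},\tag{13}$$

where $H(v)=v^q(1+O(v^\eta))$ and $H'(v)=qv^{q-1}(1+O(v^\eta))$.

Let $w=\lambda\,\partial_\lambda v$. By concavity, $0\le w\le v$. Moreover,

$$\Delta_Kw=H'(v)\,w\ \text{ off }S,\qquad\mathbb E\big[\lambda X_{\rm sub}e^{-\lambda X_{\rm sub}}\big]=\frac1{c_0L^d}\sum_xw(x).\tag{14}$$

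Our aim is the asymptotics of this sum.

We represent sites of the torus in the cube $(-L/2,L/2]^d$, and extend functions periodically to $\mathbb Z^d$ when needed. Let $J$ be the range of the steps. The *boundary* of a set $\Omega$ consists of the sites outside $\Omega$ within distance $J$ of it.

For an equation $\Delta_Kz=G(x,z)$ with $G$ strictly increasing in $z$, a supersolution satisfies $\Delta_Kz\le G(x,z)$, and a subsolution satisfies the reverse inequality. If a subsolution lies below a supersolution on the boundary of a finite set, then it does so inside. Indeed, at a positive maximum of their difference, $\Delta_K$ of the difference would be both nonpositive and positive. The same holds on infinite sets if the difference has nonpositive upper limit at infinity.

By symmetry of the steps and Taylor's formula, for fixed $\gamma$,

$$\Delta_K|x|^{-\gamma}=\big(Q(\gamma)+O(|x|^{-2})\big)|x|^{-\gamma-2}.\tag{15}$$

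#### 5.4.2 An a priori bound

We claim that eventually

$$v(x)\le C|x|^{-a}\qquad\text{for }|x|\ge2\ell.\tag{16}$$

Put $\rho=|x|/2$. The open ball of radius $\rho$ around $x$ contains no point of $S+L\mathbb Z^d$. For constants $C_1$ and $R_1\ge2J$, consider

$$\bar v(x')=C_1\rho^a\big(\rho^2-|x'-x|^2\big)^{-a}\qquad\text{on }\Omega=\{|x'-x|<\rho-R_1\}.$$

Within distance $J$ of any point of $\Omega$, the bracket changes by at most a factor $4$. Taylor's formula therefore gives $\Delta_K\bar v\le CC_1^{1-q}\bar v^q$, with $C$ independent of $C_1$, $R_1$ and $\rho$. Fix $C_1$ so that $CC_1^{1-q}\le1/2$.

On $\Omega$ we have $\bar v\le C_1R_1^{-a}$. Fix $R_1$ so large that $H(\bar v)\ge\bar v^q/2$ there. Then $\bar v$ is a supersolution.

On the boundary of $\Omega$ we have $\bar v\ge C_1(2R_1)^{-a}$, which eventually exceeds $\max v$. Comparison gives $v(x)\le C_1\rho^{-a}$ if $\rho>R_1$. For $\rho\le R_1$, the bound (16) follows from $v\le c_0$.

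#### 5.4.3 The limit near the window

Let $v_r(y)=r^av(\lfloor ry\rfloor)$. By (16) and (E2), every subsequence has a further subsequence along which $v_r$ converges locally uniformly on $\mathbb R^d\setminus\{0\}$. The limit $U$ is locally Lipschitz there, and $0\le U\le C|y|^{-a}$.

To control the origin, note that (13), (16) and the Green representation give

$$v(x)\le Cr^{-a}+C\,\frac{r^{d-D}}N\sum_{x'\in S}G_r(x,x')\qquad(|x|<r).$$

The condition $d<D$ is equivalent to $q(d-2)<d$. Choose $q'>q$ with $q'(d-2)<d$. By (E3), uniformly in $x'$,

$$\Big(r^{-d}\sum_xG_r(x,x')^{q'}\Big)^{1/q'}\le Cr^{2-d}.$$

By Minkowski's inequality, $v_r$ is bounded in $L^{q'}$ near the origin. Hence $v_r$ and $v_r^q$ are uniformly integrable there.

Multiply (13) by $r^{D-d}\varphi(x/r)$, where $\varphi$ is smooth with compact support, and sum by parts. Since $\ell\ll r$, the limit is

$$\Delta U=U^q-\delta_0\quad\text{in the sense of distributions}.\tag{17}$$

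If $U_1,U_2$ are two solutions of (17) that are locally in $L^q$ and vanish at infinity, then $|U_1-U_2|$ is subharmonic by (E4), and so it is zero. Thus $U$ is unique and radial, and the whole sequence converges.

Away from the origin, $U$ solves a second-order radial ordinary differential equation. At a zero of $U\ge0$ the derivative would also vanish, which forces $U\equiv0$ and contradicts (17). So $U$ is positive and smooth there.

Replacing $\lambda$ by $t\lambda$, for fixed $t>0$, gives

$$r^av_{t\lambda}(\lfloor ry\rfloor)\to t^{a/(D-d)}\,U\big(t^{1/(D-d)}y\big).$$

The left side is concave in $t$. Its derivative at $t=1$ lies between the one-sided difference quotients, and therefore also converges. Thus, locally uniformly away from the origin,

$$r^aw(\lfloor ry\rfloor)\to W(y):=\frac{aU+y\cdot\nabla U}{D-d}.\tag{18}$$

The function $W$ is radial and nonnegative, and it solves $\Delta W=qU^{q-1}W$ for $y\neq0$. If it vanished at one radius, it would vanish identically. Then $U$ would be a positive multiple of $|y|^{-a}$. This is impossible, since $U^q$ is locally integrable and $aq=D>d$. Hence $W>0$.

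#### 5.4.4 Intermediate distances: the nonlinear equation

Fix $\beta\in(0,a\eta]$ so small that

$$Q(a\pm\beta)<qQ(a),\qquad\max\{Q(-\beta),Q(\theta-\beta)\}<Q(\theta)<Q(\theta+\beta),$$

and

$$Q\big(a-\tfrac{a\beta}2\sigma\big)-\tfrac{a\beta^2}2\sigma(1-\sigma)\ge Q(a)\big(1-\tfrac\sigma2\big)\qquad(0\le\sigma\le1).\tag{19}$$

Write $\epsilon_1=(r/|x|)^\beta$ and $\epsilon_2=(|x|/L)^\beta$. Since $\beta\le a\eta\le2$, the errors from the lattice and from the offspring law satisfy

$$|x|^{-2}+|x|^{-a\eta}\le2r^{-\beta}\epsilon_1=o(\epsilon_1).\tag{20}$$

*Upper bound.* Let $\bar v=A|x|^{-a}(1+C_2\epsilon_1+C_2\epsilon_2)$. By (16), we can fix $C_2$ so that $\bar v\ge v$ near $|x|=r$ and at all sites of the cube with $|x|\ge L/4$.

For $r<|x|<L/4$, use (15), (20) and $(1+t)^q\ge1+qt$ to obtain

$$\frac{H(\bar v)-\Delta_K\bar v}{A|x|^{-a-2}}\ge C_2\big[qQ(a)-Q(a+\beta)\big]\epsilon_1+C_2\big[qQ(a)-Q(a-\beta)\big]\epsilon_2-o(\epsilon_1)\ge0 .$$

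By comparison, $v\le\bar v$ for $|x|\ge r$.

*Lower bound.* Let $\underline v=A|x|^{-a}(1+C_3\epsilon_1)^{-a/2}$ on $\mathbb Z^d\setminus\{0\}$. Because $U>0$, we can fix $C_3\ge1$ so that eventually $\underline v\le v$ on the boundary of $\{|x|>r\}$.

Put $\sigma=C_3\epsilon_1/(1+C_3\epsilon_1)$, so that $\sigma\ge\epsilon_1/2$ for $|x|\geq r$. Direct differentiation shows that $|x|^2\Delta\underline v/\underline v$ equals the left side of (19). Also $|x|^2\underline v^{\,q-1}=Q(a)(1-\sigma)$, and the fourth derivatives of $\underline v$ are $O(\underline v|x|^{-4})$. Hence

$$\frac{|x|^2}{\underline v}\big(\Delta_K\underline v-H(\underline v)\big)\ge\frac{Q(a)}2\sigma-o(\epsilon_1)\ge0\qquad(|x|>r).$$

The periodic extension of $v$ satisfies $\Delta_Kv\le H(v)$ on all of $\mathbb Z^d$, and $\underline v$ vanishes at infinity. By comparison, $v\ge\underline v$ for $|x|\ge r$.

Together, the two bounds give, for all sites of the cube with $|x|\ge r$,

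$$v=\frac{A+O(\epsilon_1+\epsilon_2)}{|x|^a},\qquad H'(v)=\frac{Q(\theta)+O(\epsilon_1+\epsilon_2)}{|x|^2}.\tag{21}$$

#### 5.4.5 Intermediate distances: the linear equation

Put $\tilde w=r^{a-\theta}w$ and

$$h_\pm=|x|^{-\theta}\big(1\mp C_4\epsilon_1\pm C_4\epsilon_2\big).$$

Wherever $C_4\epsilon_1$ and $C_4\epsilon_2$ are at most $1/4$, equations (15), (20) and (21) give

$$\begin{aligned}|x|^{\theta+2}\big(\Delta_K-H'(v)\big)h_\pm={}&\mp C_4\big[Q(\theta+\beta)-Q(\theta)\big]\epsilon_1\\&\mp C_4\big[Q(\theta)-Q(\theta-\beta)\big]\epsilon_2+O(\epsilon_1+\epsilon_2).\end{aligned}$$

The implied constant does not depend on $C_4\geq1$. Fix $C_4$ so large that the explicit terms dominate.

Next fix $R_0\ge4$ large, and put $\rho=L/R_0$. For $R\ge R_0$, let $\Omega_R=\{Rr<|x|<\rho\}$. If $R_0$ is large enough, then eventually:

- $C_4\epsilon_1,C_4\epsilon_2\le1/4$ on $\Omega_{R_0}$ and its boundary;
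- $h_+$ is a supersolution and $h_-$ is a subsolution of the linear equation in (14) on $\Omega_{R_0}$;
- $|x|^\beta$ is a supersolution there, because $Q(-\beta)<Q(\theta)$.

Positive constants are supersolutions everywhere.

Fix $R\ge R_0$. By (18), on the inner boundary of $\Omega_R$,

$$|x|^\theta\tilde w\to c_R:=R^\theta W(R)>0.$$

Let $m=\max_{|x|\ge\rho}\tilde w$ and $\delta_R=2C_4R^{-\beta}$. Eventually the inequalities

$$c_R(1-\delta_R)h_--2c_R\rho^{-\theta}\ \le\ \tilde w\ \le\ c_R(1+\delta_R)h_++m\,(|x|/\rho)^\beta\tag{22}$$

hold on both parts of the boundary of $\Omega_R$. By comparison, they hold throughout $\Omega_R$.

To bound $m$, compare $\tilde w$ with a constant on the part $\{|x|>\rho/2\}$ of the torus. This shows that $m$ is at most the maximum of $\tilde w$ over $\rho/2-J\le|x|\le\rho/2$. By (22) with $R=R_0$,

$$m\le C\rho^{-\theta}+2^{-\beta}m,$$

and hence $m\le CL^{-\theta}$. Using (22), and using $w\le v$ for $r\le|x|\le R_0r$, we conclude that

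$$\tilde w(x)\le C|x|^{-\theta}\qquad(|x|\ge r).\tag{23}$$

Now evaluate (22) at $|x|\sim R'r$ with $R'>R$, and pass to the limit. This gives $|c_{R'}/c_R-1|\le\delta_R$. Therefore $c_R$ converges to some $c_*\in(0,\infty)$, and $c_R=c_*+O(R^{-\beta})$. For each fixed $R\ge R_0$, (22) then gives eventually

$$|x|^\theta\tilde w(x)=c_*+O\big(R^{-\beta}+\epsilon_2\big)\qquad\text{on }\Omega_R,\tag{24}$$

with an implied constant independent of $R$.

#### 5.4.6 The limit on the scale of the torus

By (21), (23) and (E2), the functions $L^av(\lfloor Ly\rfloor)$ and $L^\theta\tilde w(\lfloor Ly\rfloor)$ converge along subsequences, locally uniformly on the unit torus minus the origin. The limits $\mathcal U$ and $\mathcal W$ are locally Lipschitz and solve

$$\Delta\mathcal U=\mathcal U^q,\qquad\Delta\mathcal W=q\,\mathcal U^{q-1}\mathcal W$$

weakly, and hence classically.

The lower bound of Sec. 5.4.4 gives $\mathcal U\ge A|y|^{-a}>0$. By (21) and (24),

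$$|y|^a\mathcal U\to A,\qquad|y|^\theta\mathcal W\to c_*\qquad(y\to0).$$

These properties determine both limits. If $\mathcal U_1,\mathcal U_2$ are two candidates and $\delta>0$, then $(1+\delta)\mathcal U_1$ is a supersolution that exceeds $\mathcal U_2$ near the origin. By the maximum principle it dominates $\mathcal U_2$ everywhere. Letting $\delta\to0$ and exchanging roles gives $\mathcal U_1=\mathcal U_2$. The same argument applies to $\mathcal W$.

The whole sequences therefore converge. Like $U$ and $W$, the limits depend only on $d$ and $q$.

#### 5.4.7 Summing over seeds

*Case $\theta>d$.* Use (18), the uniform integrability of $r^aw\le v_r$ near the origin, and (23) at large distances. They give

$$r^{a-d}\sum_xw\to\int_{\mathbb R^d}W\in(0,\infty).$$

*Case $\theta<d$.* The sites with $|x|<r$ contribute $O(r^{d-\theta})=o(L^{d-\theta})$ to $\sum\tilde w$, by the $L^{q'}$ bound on $v_r$. By (23), Sec. 5.4.6 and dominated convergence,

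$$L^{\theta-d}\sum_x\tilde w\to\int\mathcal W\in(0,\infty).$$

*Case $\theta=d$.* For fixed $R$, the sites outside $\Omega_R$ contribute a bounded amount to $\sum\tilde w$. Summing (24) and then letting $R\to\infty$ gives

$$\sum_x\tilde w\sim c_*\,|\mathbb S^{d-1}|\,\ln(L/r).$$

By (3), $(\theta_*-a)/(D-d)=1-\tau_w$. Thus (14) and the definition of $r$ yield

$$\mathbb E\big[\lambda X_{\rm sub}e^{-\lambda X_{\rm sub}}\big]\sim C'L^{-\theta_*}(\lambda N)^{\tau_w-1},\tag{25}$$

with an extra factor $\ln(\lambda NL^{D-d})$ if $\theta=d$. The constant $C'\in(0,\infty)$ depends only on $d,q,b,\kappa$.

#### 5.4.8 From the Laplace transform to the distribution

Under the hypothesis of Theorem 3, the choice $\lambda=t/s$ satisfies $\ell\ll r\ll L$ for every fixed $t>0$. Let $Z=L^{-\theta_*}(N/s)^{\tau_w-1}$, multiplied by $\ln(NL^{D-d}/s)$ if $\theta=d$. Consider the measure

$$\frac1Z\sum_{j\ge1}\frac js\,P_{\rm sub}(j)\,\delta_{j/s}.$$

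By (25), its Laplace transform converges to $C't^{\tau_w-2}$ for every $t>0$. Since $\tau_w<2$, this is the Laplace transform of $C_wz^{1-\tau_w}dz$, where $C_w=C'/\Gamma(2-\tau_w)$.

By the continuity theorem for Laplace transforms [18, XIII.1], the measures converge weakly on bounded intervals. Integrating $1/z$ over $(1,k]$ gives (4).

Finally, let $d=q=2$. Then $a=2$, $A=4$, $\theta=2\sqrt2>d$ and $\tau_w=1$. By (18), $W=\frac12\nabla\cdot(yU)$.

The radial function $|y|^2U$ is increasing, because $W>0$. It tends to $0$ at the origin, because $U$ is locally integrable. It tends to $4$ at infinity, by (21). The divergence theorem gives $\int W=4\pi$, and so $C_w=4\pi/c_0=4\pi\kappa/b$. ∎
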